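# Optimal Convex Optimization with Low-Dimensional Gradients, with Applications to Distributed and Derivative-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a Lipschitz convex function over a convex set $\mathcal C$ when exact subgradients can be seen only through linear measurements. There are two costs: the number of gradients computed and the number of measurements taken. For every unconditional set $\mathcal C$ (one invariant under sign changes of the coordinates), we determine the optimal value of both costs, up to logarithmic factors and a constant factor in the accuracy. Our main result is that a single algorithm attains both. Gradients can therefore be compressed to the information-theoretic limit while keeping the gradient count of the best uncompressed method. On the $\ell_1$-ball, accuracy $\alpha$ takes $\tilde O(1/\alpha)$ gradients, each reduced to $\tilde O(1/\alpha)$ numbers. On weighted $\ell_1$-balls and ellipsoids, the optimal number of measurements can be polynomially smaller than the Gaussian width suggests. As applications, we obtain tight bounds on the number of gradient bits and of function evaluations needed to optimize over these sets.

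## 1 INTRODUCTION

We consider the problem

$$\min_{w\in\mathcal C}F(w),\tag{1}$$

where $\mathcal C\subset\mathbb R^d$ is compact and convex, and $F:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz in the Euclidean norm.

Kasiviswanathan [2021] proposed solving (1) with an oracle that returns only a low-dimensional linear image $\Phi g$ of a subgradient $g$. That paper ties the dimension of the image to the Gaussian width $\omega(\mathcal C)$. Its stated guarantee matches the rate of SGD using about $t^2\omega(\mathcal C)^2$ measurements in iteration $t$. It closes by asking how much gradient information is really needed, and whether the link between geometry and compression is inherent to all first-order schemes.

With exact subgradients, matching SGD does not settle these questions, because much faster methods exist. Cutting-plane methods converge geometrically in low dimension. On the $\ell_1$-ball, the optimal rate was recently shown to be $\tilde O(1/T)$ rather than $1/\sqrt T$ [Bullins et al., 2026]. Such rates depend on the exactness of the gradients, and a sketch destroys exactness. One might expect to have to choose between few gradients and few measurements.

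### 1.1 OUR RESULTS

We show that no such choice is needed on any *unconditional* set. This class contains $\ell_p$-balls and their weighted versions, boxes, ellipsoids, and the balls of the elastic-net, group-lasso and sorted-$\ell_1$ norms.

The answer is expressed through the best $k$-term approximation error

$$r_k=\max_{w\in\mathcal C}\ \min_{|S|\le k}\|w_{S^c}\|.$$

For an accuracy $\alpha>0$, define

$$T^\star=\max_k\ \min\Big\{k,\frac{G^2r_k^2}{\alpha^2}\Big\},\qquad N^\star=\max_k\ k\cdot\min\Big\{k,\frac{G^2r_k^2}{\alpha^2}\Big\}.\tag{2}$$

Both maxima range over $k\ge1$ with $Gr_k\ge\alpha$, and equal $1$ if there is no such $k$. The minimum in (2) is the classical gradient complexity of a $k$-dimensional Euclidean ball of radius $r_k$. The extra factor $k$ is the length of a gradient on that ball.

**(a) Upper bound.** One algorithm reaches accuracy $50\alpha$ with $\tilde O(T^\star)$ gradients and $\tilde O(N^\star)$ measurements in total (Theorem 2.8).

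**(b) Lower bounds.** Accuracy $\alpha/50$ requires $\tilde\Omega(T^\star)$ gradients, even if they are seen in full. It requires $\tilde\Omega(N^\star)$ measurements, however many gradients are computed (Theorem 2.9).

Thus $N^\star/T^\star$ is the dimension to which the gradients of an optimal method can be reduced. Table 1 gives examples.

| Constraint set | Gradients $T^\star$ | Measurements $N^\star$ | Dimension per gradient |
|---|---|---|---|
| $\ell_1$-ball | $\alpha^{-1}$ | $\alpha^{-2}$ | $\alpha^{-1}$ |
| $\ell_p$-ball, $1\le p<2$ | $\alpha^{-p}$ | $\alpha^{-2p/(2-p)}$ | $\alpha^{-p^2/(2-p)}$ |
| $\ell_2$-ball | $\alpha^{-2}$ | $d\alpha^{-2}$ | $d$ |
| $\sum_i i^s\lvert w_i\rvert\le1$, $s\ge0$ | $\alpha^{-1/(s+1)}$ | $\alpha^{-2/(s+1)}$ | $\alpha^{-1/(s+1)}$ |
| $\sum_i i^{2s}w_i^2\le1$, $s\ge\frac12$ | $\alpha^{-2/(2s+1)}$ | $\alpha^{-4/(2s+1)}$ | $\alpha^{-2/(2s+1)}$ |

*Table 1: Orders of the quantities in (2), for $G=1$, small $\alpha$ and sufficiently large $d$.*

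On the $\ell_1$-ball, write the costs as (gradients, measurements) and ignore logarithms. The guarantee of Kasiviswanathan [2021] gives $(\alpha^{-2},\alpha^{-6})$. Two-point mirror descent gives $(\alpha^{-2},\alpha^{-2})$ [Shamir, 2017]. The full-gradient method of Bullins et al. [2026] gives $(\alpha^{-1},d\alpha^{-1})$. We obtain $(\alpha^{-1},\alpha^{-2})$.

We also improve the measurement count on its own. The set $\{\sum_i i|w_i|\le1\}$ has constant Gaussian width, and the mirror-descent bound is $\tilde O(\alpha^{-2})$. Keeping only the first $1/\alpha$ coordinates and measuring an optimal number of gradients in full would cost $\alpha^{-3/2}$. The true complexity is $\tilde\Theta(\alpha^{-1})$. So the Gaussian width alone does not determine the information needed.

**Techniques.** An $m$-dimensional sketch preserves a cut only within distance about $\alpha\sqrt m/G$ of the query. We therefore split the iterate into a light part, which sees sketched cuts, and a heavy part, which sees exact cuts on a few coordinates. Those coordinates must be discovered during the run, without losing the progress already made. We construct a potential that never decreases and that gains a constant from each cut. It also bounds the variation of the dual variables, which limits the number of heavy coordinates. A second sketch finds these coordinates without influencing the iterates.

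**Applications.** (i) In distributed optimization, each client needs to upload only $\tilde O(N^\star)$ bits, over $\tilde O(T^\star)$ rounds. (ii) The number of function evaluations needed for (1) is $\tilde\Theta(N^\star)$.

**Scope.** The subgradients are exact, and an earlier gradient may be measured again. We bound information costs and do not analyze running time. The upper bound also applies to any closed convex subset of an unconditional set, such as the simplex inside the $\ell_1$-ball. We do not obtain a matching characterization for arbitrary convex sets.

### 1.2 RELATED WORK

Most work on gradient compression concerns stochastic gradients and the $1/\sqrt T$ rate. Acharya et al. [2019] obtain sublinear communication under norm constraints. Acharya et al. [2021] prove lower bounds against adaptive compression. Their hard instances rely on oracle noise, so they do not apply here.

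**Exact first-order complexity.** The Euclidean theory is due to Nemirovski and Yudin [1983]. Bullins et al. [2026] give nearly tight rates on $\ell_p$-balls in nondual settings, and general upper bounds. The gradient counts in the first three rows of Table 1 were therefore known for uncompressed gradients.

**Zeroth-order complexity.** Two-point methods [Duchi et al., 2015, Shamir, 2017] use about one measurement per gradient. Protasov [1996] uses $\tilde O(d^2)$ function values. Kerger [2026] proved a nearly quadratic lower bound for deterministic algorithms. Dorn et al. [2026] transfer a randomized Euclidean lower bound, which they attribute to Zhang et al., to general sets. They match it on $\ell_p$-balls in certain accuracy ranges and leave a gap for general sets. Our lower bound has the same form as these. We include a short proof because our oracle is different. The main contribution is the upper bound.

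**Origins of the tools.** Cutting at a centroid goes back to Levin [1965] and Newman [1965], and Gaussian-weighted centroids appear in Bubeck et al. [2020]. Our regularizer for the light part is a capped variant of the hyperbolic entropy of Ghai et al. [2020]. Reused linear sketches can fail on adaptive inputs [Hardt and Woodruff, 2013]. As in van den Brand et al. [2020], we avoid this by checking exactly the coordinates that a sketch proposes.

### 1.3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\mathcal C\|$ for the diameter, and $\Pi_{\mathcal C}$ for the Euclidean projection. The $i$th column of a matrix $B$ is $B_i$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(2d+G\|\mathcal C\|/\alpha)$. The letters $c,C$ denote positive absolute constants. An unconditional convex set contains every vector that is dominated coordinatewise, in absolute value, by one of its points.

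We use the following standard facts.

* **(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973].
* **(F2)** A distribution with a log-concave density relative to $\mathcal N(0,H)$ has covariance at most $H$ [Brascamp and Lieb, 1976].
* **(F3)** A centered log-concave real variable is nonnegative with probability at least $1/e$. An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at least $c$ on the ball of radius $1/9$ about the origin [Lovász and Vempala, 2007].
* **(F4)** For independent centered $X_i$ with subexponential norms at most $C$, we have $\Pr[|\sum_i a_iX_i|>t]\le2\exp(-c\min\{t^2/\|a\|^2,\,t/\|a\|_\infty\})$ [Vershynin, 2018].

A *Gaussian sketch* of $g$ is $\Phi^\top\Phi g$, where $\Phi\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries. For $\|g\|,\|a\|\le1$, the error $\langle\Phi^\top\Phi g-g,a\rangle$ is an average of $m$ variables to which (F4) applies.

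## 2 CUTTING PLANES WITH LOW-DIM. GRADIENTS

We use the noiseless case of the oracle of Kasiviswanathan [2021].

**Definition 1 (Compressed Subgradient Oracle).** *The oracle fixes a subgradient $g(w)$ of $F$ at every point. Given $w$ and a matrix $\Phi$, it returns $\Phi g(w)$. An algorithm uses $T$ gradients and $N$ measurements if it queries at most $T$ distinct points, with at most $N$ matrix rows in total. Queries may be adaptive and randomized.*

By rescaling, assume $G=\alpha=1$, and put $D=1+\|\mathcal C\|$. The geometry enters through one decomposition. All proofs are in the appendices.

**Lemma 2.1.** *Let $\mathcal C$ be unconditional. There are integers $K\le M$ with $K=\tilde O(T^\star)$ and $KM=\tilde O(N^\star)$, and a set $S_0$ of at most $K$ coordinates, with the following property. Every point of $\mathcal C$ is within distance $1$ of a sum $y^\star+z^\star$ satisfying*

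$$\|y^\star\|_\infty\le D,\qquad\sum_{i\notin S_0}|y_i^\star|\le K,\qquad\|z^\star\|^2\le K,\qquad\|z^\star\|_1\le\sqrt{KM}.\tag{3}$$

**The cutting game.** Fix an unknown target $y^\star+z^\star$ satisfying (3). Each query $q\in\mathbb R^d$ produces a hidden vector $g$ with $\|g\|\le1/20$, which we can measure. This vector may depend on the queries so far and on randomness independent of our sketches. The cut is *valid* if

$$\langle g,y^\star+z^\star-q\rangle\le-1.$$

Our goal is to make some query whose cut is not valid. In the application, such a query gives a nearly optimal point.

**Parameters.** For a sufficiently large absolute constant $c_0$, set

$$L=\lceil c_0\ln(3dDM)\rceil,\quad A=L^2,\quad T=200L^2K,\quad m=200L^6M,$$
$$\beta=\sqrt{K/M},\qquad \bar h=200dD^2,\qquad\eta=\sqrt{L/m}.$$

Note that $\beta\le1$ and $\eta^2T=\beta^2/L^3$.

**The regularizer.** The iterate is a pair $x=(y,z)\in\mathbb R^{2d}$, consisting of a heavy part and a light part. Define $v:\mathbb R\to\mathbb R$ by

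$$v(0)=v'(0)=0,\qquad v''(a)=\min\{1,e^{|a|/\beta}/d\}.$$

Since $\frac12(|a|-\beta\ln d)_+^2\le v(a)\le\frac12a^2$, its convex conjugate satisfies

$$\tfrac12a^2\le v^*(a)\le\tfrac12a^2+\beta|a|\ln d.\tag{4}$$

Let

$$\mathcal R(y,z)=A\sum_{i\notin S_0}|y_i|+\sum_iv^*(z_i)$$

when $\|y\|_\infty\le D$, and $\mathcal R=\infty$ otherwise.

**The cuts.** Suppose cut $s$ is obtained at the iterate $x^{(s)}=(y^{(s)},z^{(s)})$, by querying $y^{(s)}+z^{(s)}$. Let $g_s$ be its hidden vector and $\tilde g_s$ a fresh Gaussian sketch of it. Let $B$ and $\tilde B$ have rows $g_s$ and $\tilde g_s$. Let $W=[B,\tilde B]$, with rows $b_s=(g_s,\tilde g_s)$. The violation of cut $s$ at $x$ is

$$p_s(x)=1+\langle b_s,x-x^{(s)}\rangle.$$

Put $\psi(a)=a_+^2/2$ and $\Psi(p)=\sum_s\psi(p_s)$, where the sum is over the cuts made so far.

**The potential.** We maintain variances $h=(h^y,h^z)\in[0,\infty)^{2d}$ and write $\gamma_h=\mathcal N(0,\operatorname{diag}h)$. Define

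$$\mathcal L(p)=\min_{\nu:\ \mathbb E_\nu u=0}\big\{\mathbb E_{u\sim\nu}\Psi(p+Wu)+\mathrm{KL}(\nu\|\gamma_h)\big\},$$
$$P=\min_x\{\mathcal L(p(x))+\mathcal R(x)\}.\tag{5}$$

The current iterate $x$ is the minimizer of least norm in (5). Its dual variables are

$$\lambda=\nabla\mathcal L(p(x)),\qquad\theta=-B^\top\lambda,\qquad\tilde\theta=-\tilde B^\top\lambda.$$

Lemma A.1 shows that $\mathcal L$ is convex and differentiable, so $(\theta,\tilde\theta)\in\partial\mathcal R(x)$. We pad $\lambda$ with zeros for cuts not yet made.

The optimal $\nu$ plays the role of the localization body in a cutting-plane method. It is constrained to be centered, and this is why raising a variance can never lower $P$.

**Algorithm CompCut**

*Input:* $S_0,K,M,D$.

1. Start with no cuts. Set $h_i^y=\bar h$ for $i\in S_0$ and $h^y_i=0$ otherwise. Set $h_i^z=1/d$ for all $i$.
2. While $P\le T/10$ and fewer than $T$ cuts have been made, take the first applicable step below, using the least eligible $i$. Then recompute (5).

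   a. If $h_i^y=0$, and $|\theta_i|>A/2$ or $\|\tilde B_i\|>L$, set $h_i^y\leftarrow\bar h$.

   b. If $h_i^z<1$, and $h_i^z<e^2v''(\tilde\theta_i)$ or $\|\tilde B_i\|>\beta$, set $h_i^z\leftarrow\min\{1,2h_i^z\}$.

   c. Otherwise query $y+z$, sketch the hidden vector, and add the cut.

As written, the algorithm refers to the whole matrix $B$. We first analyze this version. We then show that the same run can be reproduced by reading at most $T$ columns of $B$.

### 2.1 CONVERGENCE ANALYSIS

Let $\xi_s=\tilde g_s-g_s$ and $\Xi=\tilde B-B$.

**Lemma 2.2.** *With probability at least $0.95$, the following hold:*

*(i) for every cut $s$, $\|\xi_s\|_\infty\le\eta$ and $|\langle\xi_s,z^\star-z^{(s)}\rangle|\le\eta\|z^\star-z^{(s)}\|$;*

*(ii) $\|\Xi a\|\le\|a\|$ for every vector $a$ with at most $T$ nonzero entries.*

We work on this event. In particular, $\|\Xi_i\|\le\eta\sqrt T\le\beta/2$. A subscript $j$ denotes the state after $j$ steps. Initially $P_0=0$ and $\lambda_0=0$. Write $\mathrm{Br}(a,b)=v(a)-v(b)-v'(b)(a-b)$.

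**Lemma 2.3.** *Each step increases $P$ by at most $L$. For all states $j\le k$, and any choice of minimizers in (5),*

$$P_k-P_j\ \ge\ \tfrac12\|\lambda_k-\lambda_j\|^2+\sum_i\mathrm{Br}(\tilde\theta_{j,i},\tilde\theta_{k,i}).\tag{6}$$

It is important that (6) holds for all pairs of states, not only consecutive ones. The lemma also gives $P\le T/10+L\le T$ throughout the run.

**Lemma 2.4.** *Each cut increases $P$ by more than $1/10$.*

Inequality (6) limits how many coordinates can ever become important.

**Lemma 2.5.** *At most $404T/L^2$ coordinates ever satisfy $|\theta_i|\ge A/4$ or $\|\tilde B_i\|>L$. At all times, $\sum_ih_i^z\le CL^2T/\beta^2$.*

**Lemma 2.6.** *Except with additional probability $0.05$, the run of CompCut can be reproduced exactly using at most $2m+T$ measurements of each hidden vector.*

If every cut were valid, the target would certify that $P$ is small. Lemma 2.4 forces $P$ to be large.

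**Proposition 2.7.** *With probability at least $0.9$, this implementation of CompCut makes a query whose cut is not valid. It uses $O(L^2K)$ cuts and $O(L^6M)$ measurements of each.*

**Theorem 2.8.** *Let $\mathcal C$ be unconditional and $\alpha>0$. There is an algorithm that uses $\tilde O(T^\star)$ gradients and $\tilde O(N^\star/T^\star)$ measurements of each. For every $G$-Lipschitz convex $F$, with probability at least $0.9$ it outputs $\hat w\in\mathcal C$ with*

$$F(\hat w)-\min_{\mathcal C}F\le50\alpha.$$

*All its queries lie in $\mathcal C$. The same costs suffice to optimize over any given closed convex subset of $\mathcal C$.*

To compare with the Gaussian width, note that an unconditional set satisfies $\|w\|_1\le\sqrt{\pi/2}\,\omega(\mathcal C)$ for all $w\in\mathcal C$. Hence $r_k=O(\omega(\mathcal C)/\sqrt k)$. So $\tilde O(1+G\omega(\mathcal C)/\alpha)$ gradients, each of that same dimension, always suffice.

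### 2.2 LOWER BOUNDS

**Theorem 2.9.** *Let $\mathcal C$ be unconditional. Suppose an algorithm uses $T$ gradients and $N$ measurements, and reaches accuracy $\alpha/50$ with probability at least $2/3$ on every $G$-Lipschitz convex function. Then*

$$T\ge\lfloor cT^\star/\ln^2(2d)\rfloor\qquad\text{and}\qquad N\ge\lfloor cN^\star/\ln^2(2d)\rfloor.$$

*This holds even if queries may lie outside $\mathcal C$. The bound on $N$ also holds if a measurement may be a function value, or an arbitrary one-bit function of one subgradient.*

The proof finds a large cube inside $\mathcal C$ and minimizes a maximum of Gaussian linear functions on it. These functions remain independent given the transcript, so information about different ones cannot add up coherently.

## 3 APPLICATIONS

### 3.1 REDUCING COMMUNICATION IN DIST. OPTIMIZATION

Let $F$ be the average of $G$-Lipschitz convex functions held by different clients, who share randomness with a server. Every measurement in CompCut is linear, so the server obtains it by averaging the clients' answers.

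**Corollary 3.1.** *For unconditional $\mathcal C$, accuracy $50\alpha$ is achievable with probability at least $2/3$ in $\tilde O(T^\star)$ rounds. Each client computes $\tilde O(T^\star)$ local gradients and uploads $\tilde O(N^\star)$ bits.*

By Theorem 2.9, the gradient and bit counts are both optimal, already for one client, among protocols in which each uploaded bit concerns a single gradient.

### 3.2 DERIVATIVE-FREE OPTIMIZATION

**Corollary 3.2.** *Let $\mathcal C$ be unconditional, and suppose that $F$ can be evaluated exactly anywhere in $\mathbb R^d$. For success probability $2/3$, $\tilde O(N^\star)$ evaluations suffice for accuracy $50\alpha$, and $\tilde\Omega(N^\star)$ are necessary for accuracy $\alpha/50$.*

This closes the gap left by Dorn et al. [2026] in the case of Euclidean-Lipschitz functions on unconditional sets.

## 4 EXTENSIONS AND CONCLUSIONS

On unconditional sets, the sequence $r_k$ determines both how many gradients are needed and how much of them must be seen, and the two costs do not conflict.

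Our proof uses coordinates to split the solution and to verify important directions exactly. We do not know whether both optima can be attained together on every convex set. The nuclear-norm ball is a natural test case. It is also open whether earlier gradients must be measured again, and how the result changes as oracle noise is introduced.

# Appendix

## A MISSING DETAILS FROM SECTION 2

### A.1 THE DECOMPOSITION

**Proof of Lemma 2.1.** Let $k_1=\lfloor T^\star\rfloor+1$ and $k_2=\lfloor\sqrt{N^\star}\rfloor+1$. Since $N^\star\ge(T^\star)^2$, we have $k_1\le k_2$. Definition (2) gives $r_{k_1}^2<k_1$. It also gives $kr_k^2\le N^\star$ whenever $k\ge k_2$ and $r_k\ge1$. Let $k_3$ be the least $k\ge k_1$ with $r_k<1$.

Rank the coordinates of $w\in\mathcal C$ by decreasing magnitude. Let $y^\star$ keep the first $k_1$, and let $z^\star$ keep those with rank in $(k_1,k_3]$. The remainder has norm below $1$, and $\|z^\star\|^2\le k_1$.

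Ranks up to $k_2$ contribute at most $\sqrt{k_1k_2}\le2\sqrt{N^\star}$ to $\|z^\star\|_1$. For each $k=k_2,2k_2,\ldots$ below $k_3$, ranks in $(k,2k]$ contribute at most $\sqrt k\,r_k\le\sqrt{N^\star}$. Thus

$$\|z^\star\|_1\le(3+\log_2d)\sqrt{N^\star}.$$

We build $S_0$ greedily from the empty set. Suppose some $k_1$-sparse $a\in\mathcal C$, supported outside $S_0$, has $\|a\|_1>3k_1\ln(ek_1)$. Then for some $j\le k_1$, its $j$th largest magnitude exceeds $3k_1/j$. Hence $(3k_1/|I|)\mathbf 1_I\in\mathcal C$ for a set $I$ of size $j$ disjoint from $S_0$. Add $I$ to $S_0$.

If $|S_0|$ ever reached $4k_1$, it would at that moment be below $5k_1$. Averaging the chosen vectors with weights $|I|/|S_0|$ would give $(3k_1/|S_0|)\mathbf 1_{S_0}\in\mathcal C$. This implies $r_{k_1}^2\ge3k_1(3/5)^2>k_1$, a contradiction.

So the process stops with $|S_0|<4k_1$, and then $\sum_{i\notin S_0}|y_i^\star|\le3k_1\ln(ek_1)$. Take

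$$K=\lceil4k_1\ln(ek_1)\rceil,\qquad M=\max\{K,\lceil(3+\log_2d)^2N^\star/K\rceil\}.\qquad\square$$

### A.2 THE SKETCHES

**Proof of Lemma 2.2.** We prove all the inequalities with their right-hand sides halved. The slack is used in Appendix C.

The vectors $g_s$ and $z^\star-z^{(s)}$ are determined before sketch $s$ is drawn. By (F4), each of the at most $T(d+1)$ scalar inequalities in (i) fails with probability at most $2e^{-cm\eta^2}=2e^{-cL}$.

For (ii), fix a unit vector $a$. Let $X_s=\min\{1,\langle\xi_s,a\rangle^2\}$, with $X_s=0$ after the run ends. Conditionally on the past, (F4) gives $\Pr[X_s>t]\le2e^{-cmt}$, and hence $\mathbb E e^{cmX_s/2}\le3$. Therefore

$$\Pr[\|\Xi a\|>1/4]\le\Pr\Big[\sum_sX_s>1/16\Big]\le3^Te^{-cm/32}.$$

Take a $1/2$-net of the unit sphere on each support of size $\min\{T,d\}$. These nets have at most $(5d)^T$ points in total. The bound $1/4$ on the nets implies the bound $1/2$ on all $T$-sparse unit vectors. Since $m\ge L^4T$, a union bound finishes the proof for large $c_0$. $\square$

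### A.3 THE POTENTIAL

For $\zeta\in\mathbb R^{2d}$, put

$$Z(p,\zeta)=\mathbb E_{u\sim\gamma_h}\exp\big(\langle\zeta,u\rangle-\Psi(p+Wu)\big).$$

**Lemma A.1.**

*(a) $\mathcal L(p)=\max_\zeta\{-\ln Z(p,\zeta)\}$. The function $\mathcal L$ is convex and differentiable, and*

$$\mathcal L(p+p')\le\mathcal L(p)+\langle\nabla\mathcal L(p),p'\rangle+\tfrac12\|p'\|^2.$$

*(b) The maximum is attained at $\zeta=W^\top\nabla\mathcal L(p)$. The corresponding tilted measure $\nu_p$ is centered and log-concave. For every $\nu$ with $\mathrm{KL}(\nu\|\gamma_h)<\infty$,*

$$\mathbb E_\nu[\Psi(p+Wu)-\langle\zeta,u\rangle]+\mathrm{KL}(\nu\|\gamma_h)=\mathcal L(p)+\mathrm{KL}(\nu\|\nu_p).\tag{7}$$

*(c) Adding a cut or raising a variance does not decrease $\mathcal L$ at any point.*

**Proof.** Only the coordinates of $\zeta$ with positive variance affect $Z$. On these, $\ln Z$ is smooth, convex and coercive. At its minimizer, the measure

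$$\nu_p\propto e^{\langle\zeta,u\rangle-\Psi(p+Wu)}\gamma_h$$

has mean zero. Expanding the divergences gives (7) with $-\ln Z(p,\zeta)$ in place of $\mathcal L(p)$. Restricting to centered $\nu$ shows that these two numbers are equal and that $\nu_p$ is optimal.

Each function $-\ln Z(\cdot,\zeta)$ is convex by (F1), so $\mathcal L$ is convex. Use $\nu_p$ as a candidate at $p+p'$. Since $\nabla\Psi$ is $1$-Lipschitz, this gives the inequality in (a) with the vector $\mathbb E_{\nu_p}\nabla\Psi(p+Wu)$. Together with convexity, this proves differentiability and identifies that vector as $\nabla\mathcal L(p)$.

The gradient of the log-density of $\nu_p$ has mean zero. Since $\mathbb E_{\nu_p}u=0$, this says that $\zeta=W^\top\nabla\mathcal L(p)$ on the coordinates with positive variance. This proves (a) and (b).

Adding a cut increases $\Psi$. Now suppose $h_i$ is raised, and keep $\zeta=W^\top\nabla\mathcal L(p)$ from the old state. The function

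$$\sigma\mapsto-\ln Z(p+\sigma W_i,\zeta)-\sigma\zeta_i$$

is convex by (F1), and its derivative at $0$ vanishes. So it is at least $\mathcal L(p)$ everywhere. The new partition function at $\zeta$ is a Gaussian average over $\sigma$ of $e^{\sigma\zeta_i}Z(p+\sigma W_i,\zeta)$. It is therefore at most $e^{-\mathcal L(p)}$, and (a) gives (c). $\square$

**Proof of Lemma 2.3.** Write $p^j=p(x_j)$, including the coordinates of all cuts made in the run. By Lemma A.1, the function

$$p\mapsto\mathcal L_k(p)-\mathcal L_j(p^j)-\langle\lambda_j,p-p^j\rangle$$

is nonnegative and satisfies the quadratic upper bound in Lemma A.1(a). Taking a unit gradient step from $p^k$ shows that its value at $p^k$ is at least $\frac12\|\lambda_k-\lambda_j\|^2$. Thus

$$P_k-P_j\ge\tfrac12\|\lambda_k-\lambda_j\|^2+\mathcal R(x_k)-\mathcal R(x_j)-\langle(\theta_j,\tilde\theta_j),x_k-x_j\rangle.$$

The last three terms split over coordinates. The $y$-terms are nonnegative. By conjugacy, the $z$-terms equal $\mathrm{Br}(\tilde\theta_{j,i},\tilde\theta_{k,i})$. This proves (6).

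To bound the effect of one step, keep $x$ fixed and let $\nu=\nu_{p(x)}$.

*Step (a).* Add to $u\sim\nu$ an independent $\mathcal N(0,1/T)$ variable in the new coordinate. The objective increases by at most $\|B_i\|^2/(2T)+\frac12\ln(T\bar h)\le L$.

*Step (b).* Keep $\nu$. Its divergence from the Gaussian increases by at most $\frac12\ln2$.

*Step (c).* Let $b$ be the new row. By Lemma A.1(a), the increase equals

$$\max_\zeta\big\{-\ln\mathbb E_\nu\exp\big(\langle\zeta,u\rangle-\psi(1+\langle b,u\rangle)\big)\big\}.$$

By (F2), $\langle b,u\rangle$ has variance $\sigma^2\le\bar h+d$. The pair $(\langle b,u\rangle,\langle\zeta,u\rangle)$ is a linear image of an isotropic log-concave vector in dimension at most two. Applying (F3) to a half-ball of radius $\min\{1/9,1/\sigma\}$ gives

$$\nu\big(|\langle b,u\rangle|\le1,\ \langle\zeta,u\rangle\ge0\big)\ge c/(1+\sigma^2).$$

So the increase is at most $C+\ln(1+\bar h+d)\le L$. $\square$

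We record a consequence. Suppose $i\notin S_0$, $|\theta_i|\le A/2$ and $\|\tilde B_i\|\le L$ before a step. After the step, $\|B_i\|\le L+1$, and $\lambda$ has moved by at most $\sqrt{2L}$. Hence, for every new minimizer,

$$|\theta_i'|\le A/2+(L+1)\sqrt{2L}<A,\qquad\text{and so}\qquad y_i'=y_i=0.\tag{8}$$

**Proof of Lemma 2.4.** Let unprimed symbols describe the state before the cut, and primed symbols the state after it. Let $b=(g,\tilde g)$ be the new row. Suppose $P'\le P+1/10$. Then $\|\lambda'-\lambda\|\le1$ by (6). Recall that neither step (a) nor step (b) was applicable before the cut.

*Exceptional coordinates.* Let $J=\{i:h_i^z<1,\ |\tilde g_i|>\beta\}$. For $i\in J$, we have $\|\tilde B_i\|\le\beta<|\tilde g_i|\le2|g_i|$. Thus

$$\|\tilde B'_J\|_F^2\le8\|g\|^2\le0.02.$$

Since $z_i=v'(\tilde\theta_i)$ and $v''\le1$, it follows that

$$\|z_J'-z_J\|^2\le\|\tilde\theta_J'-\tilde\theta_J\|^2\le0.02.$$

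Obtain $x''$ from $x'$ by resetting $z_J'$ to $z_J$. Expand the objective about $x'$. The linear terms cancel by optimality, so

$$\mathcal L'(p(x''))+\mathcal R(x'')\le P'+\tfrac12\|\tilde B'_J(z_J-z_J')\|^2+\tfrac12\|\tilde\theta_J'-\tilde\theta_J\|^2\le P'+0.02.\tag{9}$$

*Cost of moving.* Let $\Delta=x''-x$. By (8), $\Delta$ vanishes on the coordinates with zero variance.

Consider $i\notin J$ with $h_i^z<1$. Then $\|\tilde B_i'\|\le2\beta$, so $|\tilde\theta_i'-\tilde\theta_i|\le2\beta$. Between these two values, $v''\le e^2v''(\tilde\theta_i)\le h_i^z$. The bound $v''\le h_i^z$ is automatic when $h_i^z=1$. Hence, for every $i\notin J$, we have $(v^*)''\ge1/h_i^z$ between $z_i$ and $z_i'$.

Also $\|y'-y\|^2/(2\bar h)\le0.01$. Altogether,

$$\sum_{i:h_i>0}\frac{\Delta_i^2}{2h_i}\le\mathcal R(x'')-\mathcal R(x)-\langle(\theta,\tilde\theta),\Delta\rangle+0.01.\tag{10}$$

*Progress.* Take the centered measure that is optimal for $\mathcal L'(p(x''))$, and let $\bar\nu$ be its translate by $\Delta$. Translation increases its divergence from $\gamma_h$ by exactly the left side of (10). Combining (9) and (10),

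$$P'+0.03\ge\mathcal R(x)+\mathbb E_{\bar\nu}\big[\Psi(p(x)+Wu)+\langle(\theta,\tilde\theta),u\rangle+\psi(1+\langle b,u\rangle)\big]+\mathrm{KL}(\bar\nu\|\gamma_h).$$

Apply (7) with $\zeta=-(\theta,\tilde\theta)$ and $\nu=\nu_{p(x)}$ as the tilted measure. The right side becomes

$$P+\mathbb E_{\bar\nu}\psi(1+\langle b,u\rangle)+\mathrm{KL}(\bar\nu\|\nu)\ \ge\ P-\ln\mathbb E_\nu e^{-\psi(1+\langle b,u\rangle)},$$

by the Gibbs variational inequality. By (F3), $\langle b,u\rangle\ge0$ with $\nu$-probability at least $1/e$. So the last expression is at least

$$P-\ln\big(1-(1-e^{-1/2})/e\big)>P+0.15.$$

This gives $P'>P+0.12$, a contradiction. $\square$

### A.4 FINDING THE IMPORTANT COORDINATES

**Proof of Lemma 2.5.** The run has $n\le T+d+d\lceil\log_2d\rceil$ steps, so $1+\log_2n\le L$. Suppose vectors $a_j$ satisfy $\|a_k-a_j\|^2\le\kappa(P_k-P_j)$ for all $j\le k$. Then

$$\sum_i\max_j(a_{j,i}-a_{0,i})^2\le\kappa L^2T.\tag{11}$$

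This is the Rademacher–Menshov argument. Write $a_j-a_0$ as a sum of increments over at most $L$ dyadic intervals. By Cauchy–Schwarz, the left side of (11) is at most $L$ times the sum of the squared norms of all dyadic increments. The intervals of each length contribute at most $\kappa P_n\le\kappa T$.

Next, $\mathrm{Br}(a,b)$ is the integral of $|a-t|v''(t)$ over the interval between $a$ and $b$. Put $\tau(a)=(|a|-\beta\ln d)_+$. We claim that

$$\mathrm{Br}(a,b)\ge\tfrac12(\tau(a)-\tau(b))^2,\qquad\mathrm{Br}(a,b)\ge\frac{\beta^2}{2e}\Big(\sqrt{v''(a)}-\sqrt{v''(b)}\Big)^2.\tag{12}$$

For the first bound, the interval contains a subinterval of length $|\tau(a)-\tau(b)|$ on which $v''=1$.

For the second, let $\mu=\max\{v''(a),v''(b)\}$ and $\ell=\min\{|a-b|,\beta\}$. The function $\ln v''$ is $(1/\beta)$-Lipschitz. So $v''\ge\mu/e$ on a subinterval of length $\ell$, which gives $\mathrm{Br}(a,b)\ge\mu\ell^2/(2e)$. The same property gives $|\sqrt{v''(a)}-\sqrt{v''(b)}|\le\sqrt\mu\,\ell/\beta$.

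*The count.* Let $I$ be any set of at most $T$ coordinates that each satisfy $|\theta_i|\ge A/4$ at some time. Since $\theta=\tilde\theta+\Xi^\top\lambda$, at that time

$$|(\Xi^\top\lambda)_i|\ge A/10\qquad\text{or}\qquad\tau(\tilde\theta_i)\ge A/10.$$

By (6), Lemma 2.2(ii) and (12), both sequences $\Xi_I^\top\lambda_j$ and $(\tau(\tilde\theta_{j,i}))_i$ satisfy (11) with $\kappa=2$. Both start at zero. Hence $|I|A^2/100\le4L^2T$, that is, $|I|\le400T/L^2$. This is less than $T$, so it bounds the number of all such coordinates.

If $\|\tilde B_i\|>L$, then $\|B_i\|\ge L/2$. Since $\|B\|_F^2\le T$, this happens for at most $4T/L^2$ coordinates.

*The variances.* In the same way, at most $4T/\beta^2$ coordinates ever have $\|\tilde B_i\|>\beta$. Every other coordinate satisfies $h_i^z\le2e^2\max_jv''(\tilde\theta_{j,i})$. Apply (11) to $a_{j,i}=\sqrt{v''(\tilde\theta_{j,i})}$ with $\kappa=2e/\beta^2$. Since $\|a_0\|=1$, we get

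$$\sum_i\max_jv''(\tilde\theta_{j,i})\le2+4eL^2T/\beta^2.\qquad\square$$

**Proof of Lemma 2.6.** Take a second, independent Gaussian sketch $\hat g_s$ of each hidden vector. Let $\hat\theta=-\sum_s\lambda_s\hat g_s$.

The implementation maintains a set $S$ of coordinates, initially $S_0$, on which it reads every past and future hidden vector exactly. After each step, it adds to $S$ every $i$ with $|\hat\theta_i|>A/2-1$ or $\|\tilde B_i\|>L$. It aborts if $|S|$ would exceed $T$.

The run of CompCut with full access to $B$ does not use the second sketches. Condition on that run. By (6), $\|\lambda_j\|^2\le2T$, so (F4) gives

$$\Pr\big[|\hat\theta_{j,i}-\theta_{j,i}|>1/2\big]\le2e^{-cm/T}.$$

With probability at least $0.95$, none of these events occurs. We will use only the weaker bound $\|\hat\theta_j-\theta_j\|_\infty\le1$.

We show by induction that the implementation reproduces the run. Suppose it knows the current minimizer and $\lambda$, and has updated $S$. Every $i\notin S$ then has $|\theta_i|\le A/2$ and $\|\tilde B_i\|\le L$. So step (a) can concern only coordinates in $S$, where $\theta_i$ is known exactly. Step (b) involves only known quantities. The implementation therefore takes the correct next step.

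By (8), every minimizer after this step has $y$ supported on $S$. So (5) can be solved with $y$ restricted to $S$, which requires only $\tilde B$ and the columns of $B$ indexed by $S$. This completes the induction.

Each coordinate added to $S$ is counted in Lemma 2.5. Thus $|S|\le K+404T/L^2\le T$, and the implementation does not abort. Each hidden vector costs two sketches and at most $T$ coordinates. $\square$

### A.5 COMPLETING THE UPPER BOUND

**Proof of Proposition 2.7.** By Lemma 2.4, the run ends with $P>T/10$. Suppose all its cuts are valid. We bound the final $P$ using $x^\star=(y^\star,z^\star)$.

By (3) and (4),

$$\mathcal R(x^\star)\le AK+K/2+K\ln d\le2AK=T/100.$$

Choose $\nu$ to be a centered product Gaussian. Give it variance $h_i^z$ on the $z$-coordinates, and variance $1/T$ on the $y$-coordinates with $h_i^y>0$. By Lemma 2.5,

$$\mathrm{KL}(\nu\|\gamma_h)\le(K+404T/L^2)\cdot\tfrac12\ln(T\bar h)\le T/40.$$

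Validity gives $p_s(x^\star)\le\langle\xi_s,z^\star-z^{(s)}\rangle$. By (4), $\|z^{(s)}\|^2\le2T$. Hence Lemma 2.2(i) gives $(p_s(x^\star))_+^2\le6\eta^2T$. Also,

$$\operatorname{Var}_\nu\langle b_s,u\rangle\le\|g_s\|^2/T+2\|g_s\|^2+2\eta^2\sum_ih_i^z\le3/400+C/L.$$

Since $\psi'$ is $1$-Lipschitz, cut $s$ contributes at most half the sum of these two bounds to $\mathbb E_\nu\Psi$. This is below $1/40$ for large $c_0$. Therefore

$$P\le T/100+T/40+T/40<T/10,$$

a contradiction. The probability and the costs follow from Lemmas 2.2 and 2.6. $\square$

**Proof of Theorem 2.8.** Normalize $G=\alpha=1$. Fix a minimizer $w^\star$, and let $y^\star+z^\star$ be its approximation from Lemma 2.1.

Given a query $q$, let $\bar q=\Pi_{\mathcal C}(q)$. Let $n$ be the unit vector along $q-\bar q$, or zero if $q\in\mathcal C$. Use the hidden vector $(g(\bar q)+n)/44$. Its norm is below $1/20$. We can measure it through the oracle, because $n$ is known.

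We have $\langle g(\bar q)+n,q-\bar q\rangle\ge0$ and $\langle n,\bar q-w^\star\rangle\ge0$. With convexity, these give

$$\langle g(\bar q)+n,\ q-y^\star-z^\star\rangle\ge F(\bar q)-F(w^\star)-2.$$

So the cut is valid whenever $\bar q$ has error at least $46$. By Proposition 2.7, with probability at least $0.9$ some projected query has error below $46$.

It remains to select a good point without function values. Given $a,b\in\mathcal C$, bisect the segment $[a,b]$ using the sign of $\langle g(\cdot),b-a\rangle$. After $O(\log(TD))$ measurements, this finds a point of value at most $\min\{F(a),F(b)\}+1/T$. Merge the projected queries one at a time in this way. The result has error at most $47$.

The total cost is $\tilde O(K)$ gradients with $\tilde O(M)$ measurements each, and Lemma 2.1 gives the stated bounds. For a convex subset of $\mathcal C$, project onto that subset instead. $\square$

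## B PROOF OF THE LOWER BOUNDS

**Proof of Theorem 2.9.** Take $G=1$ and fix $k$ with $r_k\ge\alpha$. Because of the floors in the statement, we may assume that $k$ exceeds a large absolute constant.

*A cube inside $\mathcal C$.* Take a point attaining $r_k$, and reduce its $k$ largest magnitudes to the next largest one. The result $b\in\mathcal C$ satisfies $\|b\|\ge r_k$ and $b_i^2\le\|b\|^2/k$ for all $i$.

Let $t=\|b\|/\sqrt k$. Greedily form $q=\lceil k/2\rceil$ disjoint groups of coordinates, each with squared mass in $[t^2,2t^2)$. Let the rows of $U\in\mathbb R^{q\times d}$ be the normalized restrictions of $b$ to these groups. They are orthonormal, and $U^\top[-t,t]^q\subseteq\mathcal C$. This cube has radius $\rho=t\sqrt q\ge r_k/\sqrt2$.

*The hard function.* Let

$$n=\lfloor\min\{r_k^2/\alpha^2,\ k/(100\ln k)\}\rfloor\ge1.$$

Draw independent $a_1,\ldots,a_n\sim\mathcal N(0,I_q)$, with average $\bar a$. The objective is $F=f/4$, where

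$$f(w)=q^{-1/2}\max_i\langle a_i,Uw\rangle+2(\|Uw\|-\rho)_+.$$

The oracle uses the least maximizing index, and a fixed subgradient of the known penalty.

Let $x=-t\operatorname{sign}(\bar a)$. The differences $a_i-\bar a$ are independent of $x$. By Gaussian tail bounds, with probability at least $0.9$,

$$\max_i\|a_i\|\le2\sqrt q,\qquad\|\bar a\|_1\ge\frac q{2\sqrt n},\qquad\max_i\langle a_i-\bar a,x\rangle\le\rho\sqrt{2\ln(20n)}.$$

On this event $F$ is $1$-Lipschitz. Since $q\ge32n\ln(20n)$, we also have $\min_{\mathcal C}f\le-\rho/(4\sqrt n)$.

Let $\hat w$ be the output, and let $\hat x$ be the projection of $U\hat w$ onto the ball of radius $\rho$. On the same event, $q^{-1/2}\langle\bar a,\hat x\rangle\le f(\hat w)$. Since $4\alpha/50\le\rho/(8\sqrt n)$, with probability at least $1/2$ we have

$$\langle\bar a,\hat x\rangle\le-\frac{\rho\sqrt q}{8\sqrt n}.\tag{13}$$

Fix the algorithm's randomness so that this remains true.

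*Conditional independence.* Strengthen each measurement at $w$ in direction $\phi$ so that it reveals the maximizing index $i$, together with $\langle a_i,Uw\rangle$ and $\langle a_i,U\phi\rangle$. At the end, also reveal $\langle a_i,\hat x\rangle$ for every $i$. Call the resulting transcript $Y$.

Each answer conditions one vector on linear observations, and restricts every other vector to a halfspace determined by the answer. By induction, $a_1,\ldots,a_n$ are independent given $Y$. Writing $\mu_i=\mathbb E[a_i\mid Y]$, we get $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$ for $i\ne j$. Hence

$$\mathbb E\big\|\mathbb E[\bar a\mid Y]\big\|^2=n^{-2}\,\mathbb E\sum_i\|\mu_i\|^2.\tag{14}$$

*Information bound.* Stack the $a_i$ into a standard Gaussian vector $\mathbf a\in\mathbb R^{nq}$. Let $e(Y)$ be a unit vector along $\mathbb E[\mathbf a\mid Y]$. By Jensen's inequality,

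$$\mathbb E\sum_i\|\mu_i\|^2\le\mathbb E\langle e(Y),\mathbf a\rangle^2.$$

For each fixed sequence $\iota\in[n]^N$, run the algorithm as though $\iota$ were the sequence of maximizing indices. Extend its rules arbitrarily to transcripts that cannot occur. The resulting transcript $Y^\iota$ consists of $2N+n$ adaptive linear measurements of $\mathbf a$. The direction $e(Y^\iota)$ is one more adaptively chosen direction. By Gram–Schmidt and rotation invariance, $\langle e(Y^\iota),\mathbf a\rangle^2$ is stochastically dominated by $\chi^2_{2N+n+1}$.

The true transcript is one of the $Y^\iota$, and $\mathbb E e^{\chi_j^2/4}=2^{j/2}$. Therefore

$$\mathbb E\sum_i\|\mu_i\|^2\le4\ln\big(n^N2^{(2N+n+1)/2}\big)\le4(N+n)\ln(2n).\tag{15}$$

The value $\langle\bar a,\hat x\rangle$ is determined by $Y$. So (13) forces the left side of (14) to be at least $q/(128n)$. With (15), this gives $N+n\ge nq/(512\ln(2n))$. For large $k$, it follows that

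$$N\ge\frac{nq}{1024\ln(2n)}.$$

A full gradient can be recovered from $q$ measurements, so also $T\ge n/(1024\ln(2n))$. Substituting $n$ and $q$ and maximizing over $k$ proves both bounds.

Function values are already part of the strengthened transcript. A one-bit function of a subgradient depends only on the maximizing $a_i$, so it preserves conditional independence. Including these bits in $\iota$ replaces $n^N$ by $(2n)^N$, which changes only the constants. $\square$

## C MISSING DETAILS FROM SECTION 3

The probability estimates in Lemmas 2.2 and 2.6 were proved with a factor of two to spare. The analysis therefore still applies if each sketch is perturbed by at most $\eta/(2T)$ in norm, provided the first sketches remain independent of the second.

The proof of Theorem 2.8 also has slack. Its hidden vectors have norm at most $1/22$, and its final error is $47$. All queries have norm at most $D\sqrt d+\sqrt{2T}$. So each subgradient may be replaced by a fixed approximation whose error is a sufficiently small inverse polynomial in $d$ and $D$.

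**Proof of Corollary 3.1.** Each client rounds each local gradient once, to inverse-polynomial precision, and stores it. The average of the rounded gradients defines the hidden vector. Its coordinates can be read exactly with $\tilde O(1)$ bits per client.

Sketch entries are rounded as well. With probability at least $0.99$, all sketch matrices have polynomially bounded norm. Then $\tilde O(1)$ bits per entry meet the tolerance above.

There is one round per cut, one per column read, and one per bisection step. This gives $\tilde O(K)$ rounds and $\tilde O(KM)$ bits per client. Rounding can reverse a bisection sign only when the directional derivative is below the rounding error. In that case the minimum over the retained interval increases by at most that error. $\square$

**Proof of Corollary 3.2.** The lower bound is part of Theorem 2.9. For the upper bound, replace a projected query $\bar q$ by $x=\bar q+\sigma\xi$, where $\xi\sim\mathcal N(0,I_d)$. Almost surely $g=\nabla F(x)$ exists, and

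$$\langle g,\bar q-w^\star\rangle\ge F(\bar q)-F(w^\star)-2\sigma\|\xi\|.$$

The function $F(x+\cdot)-F(x)-\langle g,\cdot\rangle$ is convex and nonnegative. The ball of radius $\delta$ lies in the convex hull of the points $\pm\delta\sqrt d\,e_i$. Hence, simultaneously for all unit vectors $\phi$,

$$0\le\frac{F(x+\delta\phi)-F(x)}\delta-\langle g,\phi\rangle\le\frac1\delta\sum_i\big[F(x+\delta\sqrt d\,e_i)+F(x-\delta\sqrt d\,e_i)-2F(x)\big].$$

The Gaussian smoothing of a $1$-Lipschitz function has a $(1/\sigma)$-Lipschitz gradient. So the right side has expectation at most $d^2\delta/\sigma$.

Choose $\sigma$ small, and then $\delta$ small. By Markov's inequality, with probability at least $0.99$ all these errors meet the tolerances above, at all $T$ queries. Use the vector of coordinate finite differences as the fixed approximation to $g$. Each coordinate read and each sketch row then costs one evaluation of $F$, in addition to $F(x)$. Finally, output the projected query with the smallest function value. $\square$
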